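\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\sf E}}
\newcommand{\D}{{\sf D}}
\newcommand{\N}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\LS}{{\sf L}_\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\tr}{tr}

\title{Accelerated Sampling from a Cold Start\\ with $\widetilde O(\sqrt\kappa)$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm is presented that samples a smooth log-concave distribution at the cost of Nesterov's method, up to logarithms. If the potential has condition number $\kappa$ and satisfies analytic or Gevrey derivative bounds, total variation error $\eps$ is reached in dimension $d$ with $\sqrt\kappa\,\mathrm{polylog}(\kappa d/\eps)$ gradient queries. No warm start is required, and the bound is optimal up to logarithmic factors. The derivative bounds hold automatically for every log-concave distribution convolved with a Gaussian. This determines, up to logarithms, the complexity of sampling from a score known at one noise level. It also shows that a Gaussian restricted to an arbitrary convex set can be sampled with $\widetilde O(\sqrt\kappa)$ products with its precision matrix. The algorithm is a randomized discretization of a Hamiltonian flow with auxiliary oscillators. The main step of the proof bounds the discretization error by the entropy that the algorithm dissipates, at any distance from equilibrium.
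\end{abstract}

\section{Introduction}

Sampling from a density $\pi\propto e^{-f}$ on $\R^d$ may be viewed as minimizing the relative entropy $\D(\cdot|\pi)$. Taghvaei and Mehta~\cite{TM} used this view to construct a flow of distributions that is the counterpart of Nesterov's ODE, and they left the analysis of its numerical implementation open. The question behind that work, also posed in~\cite{Ma}, is whether momentum makes sampling as cheap as it makes optimization. For condition number $\kappa$, Nesterov's method needs $\sqrt\kappa$ gradients times a logarithm. It needs no good initial point, and its cost contains no power of the dimension.

In continuous time the accelerated rate is now known, both in $L^2$~\cite{CLW} and in relative entropy~\cite{Lu,MW,Mitra}. For algorithms, its features have been obtained separately (Table~\ref{tab}). The factor $\sqrt\kappa$ is achieved in~\cite{PBPS,YGC}, with a factor $d^{1/4}$ and a warm start, that is, an initial law within bounded $\chi^2$ divergence of $\pi$. Every fixed power of $d$ is removed in~\cite{OAI,Guo}, at a cost linear in $\kappa$. A polylogarithmic dependence on $d$ is impossible under Hessian bounds alone, because $\exp(c(\log d)^{1/3})$ queries can be necessary even from a warm start~\cite{ZS}. Matching optimization up to logarithms therefore requires a further hypothesis.

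This paper shows that bounds on the higher derivatives suffice. Under such bounds, $\widetilde O(\sqrt\kappa)$ gradient queries produce a sample of high accuracy from any starting point (Theorem~\ref{thm:main}). The class contains the Gaussians, so the lower bound of~\cite{CDLLN} shows that the result is optimal up to logarithms in high dimension. Without strong convexity, the error after $m$ queries is $\widetilde O(m^{-2})$, a discrete-time form of the $O(t^{-2})$ rate of~\cite{TM}.

Two consequences concern targets that have no smoothness at all. First, the theorem applies to the Gaussian smoothing of any strongly log-concave distribution. Given the score at a single noise variance $\eta$, the complexity of sampling the smoothed law is $\widetilde\Theta((\alpha\eta)^{-1/2})$, where $\alpha$ is the strong convexity constant. Second, a Gaussian multiplied by any known log-concave function can be sampled with $\widetilde O(\sqrt\kappa)$ matrix-vector products. This covers truncated Gaussians and the Bayesian elastic net. The theorem also applies to logistic regression with a Gaussian prior, for arbitrary data.

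Sec.~\ref{sec:review} reviews the continuous-time picture. The flow and the main result are stated in Sec.~\ref{sec:main}. Sec.~\ref{sec:alg} gives the algorithm, two examples, and the relation to earlier methods, and Sec.~\ref{sec:end} concludes. Complete proofs are in the Appendix.

\medskip\noindent{\bf Notation:} $|\cdot|$ is the Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor, and $|\cdot|_\op$ is the operator norm. For a vector-valued map $G$, $\nabla G$ is the Jacobian and
\[
[G]_j:=\sup_{z}\ \sup_{|e|=1}\ |\nabla^j(e\cdot G)(z)| .
\]
Thus $[G]_1$ is the Lipschitz constant. A law $\pi$ satisfies LSI$(\alpha)$ if $\D(\rho|\pi)\le\frac1{2\alpha}\E_\rho|\nabla\log\frac\rho\pi|^2$ for all $\rho$. This holds when $\pi$ is $\alpha$-strongly log-concave. $W_2$ is the Wasserstein distance. $C$ denotes an absolute constant that may change from line to line.

\begin{table}[h]
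\centering
\begin{tabular}{l|c|c|c}
 & Start & Regularity of $f$ & Queries, up to logarithms\\ \hline
\cite{PBPS,YGC} & warm & bounded Hessian & $\kappa^{1/2}d^{1/4}$\\
\cite{CCRZ} & cold & bounded Hessian & $\kappa^{2/3}d^{1/3}$\\
\cite{YGC} & cold & bounded Hessian & $\kappa^{6/7}d^{1/4}$\\
\cite{OAI,Guo} & cold & bounded Hessian & $C_\nu\,\kappa\,(\kappa d/\eps)^{\nu}$, any $\nu>0$\\
Theorem~\ref{thm:main} & cold & analytic or Gevrey & $\kappa^{1/2}$\\ \hline
Lower bound~\cite{CDLLN} & cold & quadratic & $\min(\kappa^{1/2},d)$
\end{tabular}
\caption{Query complexity of strongly log-concave sampling in total variation.}
\label{tab}
\end{table}

\section{Review of acceleration in continuous time}\label{sec:review}

With Nesterov's choice of parameters, the flow of~\cite{TM} is
\begin{equation}\label{eq:TM}
\ddot X_t+\tfrac3t\dot X_t=-\nabla f(X_t)-\nabla\log\rho_t(X_t),\qquad \rho_t=\mathrm{Law}(X_t).
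\end{equation}
For convex $f$, and under a technical assumption, $\D(\rho_t|\pi)=O(t^{-2})$; see also~\cite{WL}. The term $\nabla\log\rho_t$ is a pressure, and in~\cite{TM} it is estimated from interacting particles.

A single particle produces a pressure if its velocity is random. Along the Hamiltonian flow $\dot x=v$, $\dot v=-\nabla f(x)$, the pressure tensor is $\rho_t\,\mathrm{Cov}(v|x)$. It gives the last term of~\eqref{eq:TM} when the covariance is the identity. This flow conserves the relative entropy of $(x,v)$. If $f$ is convex and LSI$(\alpha)$ holds, a fixed fraction of that entropy passes from $x$ to $v$ within a random time of order $\alpha^{-1/2}$, and redrawing $v$ then removes it~\cite{MW,Mitra}. The proofs follow Lu~\cite{Lu} in pairing the velocity with the optimal transport map to $\pi$, a pairing that also appears in the Lyapunov function of~\cite{TM}.

\section{Accelerated flow with auxiliary oscillators}\label{sec:main}

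\subsection{Motivation and background}

A discretization has to follow the flow for about $\sqrt\kappa$ steps without creating more entropy than is removed. At equilibrium this is possible. The velocity has length $\sqrt d$ but is Gaussian, so the force varies smoothly in time and a polynomial approximates it well. This observation underlies the high-order methods of~\cite{LSV,Picard}.

From a cold start the entropy is of order $d$, and the mechanism of Sec.~\ref{sec:review} moves it into the velocity. The velocity is then far from Gaussian, and the force can change on the time scale $d^{-1/2}$ even for analytic $f$. The approach taken here is to tolerate a large error. The flow is coupled to auxiliary variables that are redrawn at every step, and any roughness of the force drives these variables out of equilibrium. Redrawing them then removes more entropy than the error creates.

\subsection{Hamiltonian form of the flow}

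The assumptions are as follows.
\begin{itemize}
\item[(A1)] $0\preceq\nabla^2f\preceq\beta I$, and $\pi$ satisfies LSI$(\alpha)$. Put $\kappa=\beta/\alpha\ge1$.
\item[(A2)] $f\in C^{k+1}$ and, for some $R\ge1$, $[\nabla f]_j\le\beta^{(j+1)/2}R^{j-1}$ for $2\le j\le k$.
\end{itemize}
The potential is called {\em $(R,s)$-Gevrey}, where $R\ge1$ and $s\ge0$, if $[\nabla f]_j\le\beta^{(j+1)/2}R^{j-1}(j!)^s$ for all $j\ge2$. The analytic case is $s=1$. In the construction and in the proofs, space is rescaled so that $\beta=1$, and $F:=\nabla f$.

Fix an integer $n$. The state $z=(y,v,w)$ consists of a position $y$, a velocity $v$, and oscillators $w=(q_j,\xi_j)_{j=0}^n$. Each of these components lies in $\R^d$, so the total dimension is $\bar d=(2n+4)d$. With $c=(n+1)^{-1/2}$, define
\[
x=Mz:=y+c\sum_{j=0}^nq_j,\qquad H(z):=f(Mz)-\min f+\tfrac12|v|^2+\tfrac12|w|^2,\qquad \Pi\propto e^{-H}.
\]
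Under $\Pi$ the variables $x,v,w$ are independent, $x\sim\pi$, and $(v,w)$ is standard Gaussian. Hence $y$ has law $\pi_1:=\pi*\N(0,I)$, and the law of $x$ given $y$ is
\[
\nu_y(dx)\propto e^{-f(x)-|x-y|^2/2}\,dx .
\]
The flow $\Phi_t$ is given by
\begin{equation}\label{eq:flow}
\dot y=v,\qquad \dot v=-F(x),\qquad \dot q_j=j\xi_j,\qquad \dot\xi_j=-j(q_j+cF(x)).
\end{equation}
In matrix form, $\dot z=S\nabla H(z)=Az-BF(Mz)$. Here $S$ is skew and block diagonal, with blocks $J,0,J,2J,\dots,nJ$ and $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Also $Az=S(0,v,w)$ and $B=-SM^\top$. The matrix $B$ acts only on the velocities $v,\xi_j$, so $MB=0$. The flow preserves $H$ and $\Pi$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume (A1). Let $x_0\in\R^d$ be arbitrary, let $0<\eps\le\frac12$, and put
\[
P:=\kappa R\,\big(d+|\nabla f(x_0)|^2/\beta\big)/\eps .
\]
Algorithm~\ref{alg} returns a point whose law is within $\eps$ of $\pi$ in total variation. On every run, the number of evaluations of $\nabla f$ is at most
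\begin{itemize}
\item[(i)] $\sqrt\kappa\,\big(CR\,P^{1/k}\log P\big)^{C}$, if (A2) holds with $k\ge33$;
\item[(ii)] $\sqrt\kappa\,\big(CR\log P\big)^{C(1+s)}$, if $f$ is $(R,s)$-Gevrey.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
In a step of length at most $h$, the force is replaced by a polynomial in time, and one random kick corrects for the residual. The kick cancels the first-order change of entropy in expectation. The remaining change is of order $h^2a_n^2$, where $a_j$ is the mean-square distance of the exact force from polynomials of degree $j$. Let $\Delta$ be the entropy removed by redrawing $w$. The central estimate is
\[
a_j^2\le \tfrac14a_{j-1}^2+\Lambda^4\Delta+(\text{negligible}),
\]
where $\Lambda$ is polylogarithmic in case (ii). It holds for every law of $(y,v)$ with finite entropy. For logarithmic $n$ and small $h$, the dissipation $\Delta$ therefore pays for the error. A transport argument then shows that each epoch, of mean duration $O(\sqrt\kappa)$, reduces the entropy of $y$ by a constant factor. The full proof is in Appendices~\ref{app:prelim}--\ref{app:finish}.
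\end{proof}

Below, $\widetilde O$ hides powers of $\log P$, for fixed $R$ and $s$.

\begin{remark}[Optimality]\label{rem:lower}
Sampling a centered Gaussian of condition number $\kappa$ to a small constant error requires $\widetilde\Omega(\min(\sqrt\kappa\log d,d))$ first-order queries, for any randomized adaptive algorithm~\cite{CDLLN}. Quadratic potentials are $(1,0)$-Gevrey. Thus (ii) is optimal up to logarithms when $d\ge\sqrt\kappa$.
\end{remark}

\begin{corollary}[Convex case]
Suppose $0\preceq\nabla^2f\preceq\beta I$, $f$ is $(R,s)$-Gevrey, and $\E_\pi|x-x_0|^2\le L^2$. Then total variation error $\eps$ is reached with $\widetilde O(\sqrt{1+\beta L^2/\eps})$ gradient queries.
\end{corollary}
\begin{proof}
Add $g(x)=\eps|x-x_0|^2/(2L^2)$ to $f$. The target moves by at most $1-\E_\pi e^{-g}\le\eps/2$ in total variation. Theorem~\ref{thm:main} applies to the new target with $\kappa=1+\beta L^2/\eps$.
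\end{proof}

\subsection{Arbitrary log-concave targets at one noise level}

Let $\pi_\eta:=\pi*\N(0,\eta I)$. Knowing its score $\nabla\log\pi_\eta$ is equivalent to knowing the posterior mean of $X\sim\pi$ given one observation with noise variance $\eta$.

\begin{theorem}\label{thm:score}
Let $\pi$ be any log-concave law satisfying LSI$(\alpha)$, with no assumption on its smoothness or support. The potential of $\pi_\eta$ satisfies (A1) with $\beta=1/\eta$ and $\kappa=1+1/(\alpha\eta)$, and it is $(1,1)$-Gevrey. Consequently $\pi_\eta$ can be sampled from a cold start with $\widetilde O(\sqrt{1+1/(\alpha\eta)})$ evaluations of its score.
\end{theorem}

The proof is in Appendix~\ref{app:score}. One draw from the posterior turns the output into a sample of $\pi$. The bound is optimal in the sense of Remark~\ref{rem:lower}: a Gaussian with covariance between $I$ and $\kappa I$ equals $\pi_{1/2}$ for a $\kappa^{-1}$-strongly log-concave $\pi$. When scores are available at all noise levels the problem is different, and the dependence on $\kappa$ can be logarithmic~\cite{Wain,Liu}.

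\section{Numerical algorithm}\label{sec:alg}

The parameters for case (i) are
\begin{equation}\label{eq:par}
n=\lceil C_1\log P\rceil,\quad \zeta=2^{-n},\quad \Lambda=C_0n^2R\,2^{n/(k-1)},\quad h=\Lambda^{-4},\quad N=1000n^3,\quad \gamma=(8\kappa)^{-1/2}.
\end{equation}
Here $C_0$ is a large absolute constant, $C_1$ is a large absolute constant chosen after $C_0$, and $k$ is replaced by $\min(k,n)$. Case (ii) is reduced to case (i) in Appendix~\ref{app:finish}.

For a force history $p:[0,h]\to\R^d$ and an initial state $z$, put
\[
Z_t[p]:=e^{tA}z-\int_0^te^{(t-t')A}Bp(t')\,dt',\qquad X_t[p]:=MZ_t[p].
\]
For $\theta\in[0,1]$, let $\LS$ be least-squares fitting by polynomials of degree at most $n$ at the nodes $t_i=(i+\theta)h/N$, $0\le i<N$. The {\em predictor} $p$ and its {\em residual} $r$ are
\begin{equation}\label{eq:pred}
p^0=0,\qquad p^{i+1}=\LS F(X[p^i]),\qquad p:=p^n,\qquad r(t):=F(X_t[p])-p(t).
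\end{equation}
The predicted state and the corrected state are
\begin{equation}\label{eq:maps}
\Xi_t(z):=Z_t[p],\qquad \Theta_t(z):=\Xi_t(z)-(h-t)Br(t).
\end{equation}
The weight $h-t$ is the reciprocal of the hazard rate of a uniform time in $[0,h]$. This choice makes the correction unbiased.

\begin{algorithm}[h]
\caption{Single-particle implementation of the accelerated flow}\label{alg}
\begin{algorithmic}
\REQUIRE $x_0$ and the parameters~\eqref{eq:par}
\STATE Draw $y\sim\N(x_0,I)$
\FOR{epoch $=1$ to $n$}
\STATE Draw $v\sim\N(0,I)$
\REPEAT
\STATE Draw $x\sim\nu_y$, then a standard Gaussian $w$ conditioned on $c\sum_jq_j=x-y$
\STATE Draw independent $\theta\sim\mathrm{Unif}[0,1]$, $\tau\sim\mathrm{Unif}[0,h]$, and $\sigma$ exponential with rate $\gamma$
\STATE Compute $p$ from $z=(y,v,w)$ by~\eqref{eq:pred}
\STATE Set $(y,v,w)\leftarrow\Theta_\tau(z)$ if $\tau<\sigma$, and $(y,v,w)\leftarrow\Xi_\sigma(z)$ otherwise
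\UNTIL{$\sigma\le\tau$}
\ENDFOR
\RETURN $x\sim\nu_y$
\end{algorithmic}
\end{algorithm}

The law $\nu_y$ has condition number at most $2$. It is sampled with the same predictor, as described in Appendix~\ref{app:finish}, and those queries are included in Theorem~\ref{thm:main}. A step ends the epoch with probability $\chi:=\Pr(\sigma\le\tau)$. The algorithm is aborted, and returns $x_0$, if it has not finished after $\lceil4n/\chi\rceil$ steps.

\subsection{Constrained Gaussian example}

\begin{corollary}
Let $\pi\propto\exp(-\frac12x^\top Kx-g(x))$ satisfy LSI$(1/\kappa)$, where $0\preceq K\preceq I$ and $g:\R^d\to\R\cup\{+\infty\}$ is convex. Let $\lambda_b\propto\exp(b\cdot x-|x|^2-g(x))$, a family that does not depend on $K$. Then $\pi$ can be sampled from a cold start with $\widetilde O(\sqrt\kappa)$ products with $K$, $\widetilde O(\sqrt\kappa)$ evaluations of the mean of $\lambda_b$, and one draw from some $\lambda_b$.
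\end{corollary}
\begin{proof}
Use the Hubbard--Stratonovich transformation. Let $K'=2I-K$ and $Y=X+\N(0,K'^{-1})$ with $X\sim\pi$. Given $Y=y$, the law of $X$ is $\lambda_{K'y}$. The score of $Y$ is $K'(\E[X|Y=y]-y)$, which costs two products and one mean. Since $\frac12I\preceq K'^{-1}\preceq I$, the law of $Y$ is $\pi'*\N(0,\frac12I)$, where $\pi'$ is log-concave and satisfies LSI$(1/(\kappa+1))$. Sample $Y$ by Theorem~\ref{thm:score}, and then $X$ given $Y$.
\end{proof}

The LSI hypothesis holds for every $g$ if $K\succeq I/\kappa$. If $g$ is separable, as for box constraints or an $\ell^1$ penalty, then $\lambda_b$ is a product of one-dimensional laws.

\subsection{Logistic regression example}

Let $f(x)=\sum_i\log(1+e^{u_i\cdot x})+\frac\alpha2|x|^2$ with arbitrary $u_i\in\R^d$, and let $\beta=\alpha+|\sum_iu_iu_i^\top|_\op$. The sigmoid $\varsigma$ is bounded by $1$ on the strip $|\mathrm{Im}\,t|\le1$, so $|\varsigma^{(j)}|\le j!$ on $\R$. The Gram matrix of the tensors $u_i^{\otimes j}$ is a Hadamard power of that of the $u_i$, so its norm is at most $\beta^j$. For $j\ge2$ and $|e|=1$,
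\[
|\nabla^j(e\cdot\nabla f)|^2=\Big|\sum_i\varsigma^{(j)}(u_i\cdot x)(u_i\cdot e)\,u_i^{\otimes j}\Big|^2\le(j!)^2\beta^{j+1}.
\]
Thus $f$ is $(1,1)$-Gevrey, and $\widetilde O(\sqrt{\beta/\alpha})$ passes over the data produce a posterior sample.

\subsection{Comparison with earlier MCMC methods}

Several ingredients are borrowed. The pair $(x,y)$ is that of the proximal sampler~\cite{LST}, to which momentum was added in~\cite{PBPS,YGC}. Polynomial collocation for Hamiltonian Monte Carlo is from~\cite{LSV}. Gaussian smoothing as a source of higher derivatives is used in~\cite{Picard,OAI}. Evaluating the force at a random time goes back to the randomized midpoint method~\cite{SL}. The transport argument of Appendix~\ref{app:epoch} adapts~\cite{Lu,Mitra}, and the contraction in Appendix~\ref{app:finish} adapts~\cite{CV}. The integration by parts in Lemma~\ref{lem:key} is a non-equilibrium form of the classical KMS identity~\cite{GV}.

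The difference lies in the treatment of the numerical error. Analyses based on $L^2$ decay control it near equilibrium, which accounts for the warm start in~\cite{PBPS,YGC}. Here it is compared with the dissipation under the actual law of the algorithm (Lemma~\ref{lem:key} and Proposition~\ref{prop:step}). The computed trajectory is never required to stay close to an exact one for more than one step.

\section{Conclusion and directions for future work}\label{sec:end}

For analytic and Gevrey log-concave targets, and for arbitrary log-concave targets given through one smoothed score, the cold-start query complexity in high dimension is $\sqrt\kappa$ up to logarithms. The result is theoretical: it assumes exact oracles and real arithmetic, and the power of the logarithm in the proof is large. Natural next steps are (i) to reduce that power; (ii) to allow errors in the score; and (iii) to replace the norms in (A2) by weaker ones, within the limits set by~\cite{ZS}.

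\appendix

\section{Preliminary estimates}\label{app:prelim}

In Appendices~\ref{app:prelim}--\ref{app:finish}, (A1) and (A2) hold with $\beta=1$. The draws from $\nu_y$ are taken to be exact until Appendix~\ref{app:finish}. Claims that a constant is small follow from $\Lambda\ge C_0n^2$ and $h=\Lambda^{-4}$. The following standard facts are used.

\begin{itemize}
\item[(F1)] An $\alpha$-strongly log-concave law satisfies LSI$(\alpha)$ and $\mathrm{Var}(g)\le\alpha^{-1}\E|\nabla g|^2$~\cite{BGL}. LSI$(\alpha)$ implies $W_2^2(\rho,\pi)\le\frac2\alpha\D(\rho|\pi)$~\cite{OV}. Convolution preserves log-concavity, and the convolution of laws with LSI$(\alpha)$ and LSI$(\alpha')$ satisfies LSI$((1/\alpha+1/\alpha')^{-1})$. In particular $\pi_1$ satisfies LSI$(1/(2\kappa))$.
\item[(F2)] For densities $\rho,\rho'$ with finite second moments, the optimal map is $\nabla\psi$ with $\psi$ convex, and $\rho=\rho'(\nabla\psi)\det\nabla^2\psi$ holds $\rho$-a.e., with the Alexandrov Hessian~\cite{McC}.
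\item[(F3)] Let $\mathcal G=\N(0,I)$. If $\rho=e^g\mathcal G$ with $\nabla g$ Lipschitz, and $(Q,Q')$ is an optimal coupling of $\rho$ and $\rho'$, then $\D(\rho'|\mathcal G)\ge\D(\rho|\mathcal G)+\E[\nabla g(Q)\cdot(Q'-Q)+\frac12|Q'-Q|^2]$~\cite{CE}.
\end{itemize}

From the definitions, $|S|_\op,|A|_\op\le n$, $|B|_\op\le2n$, and $|Me^{tA}|_\op\le2$ on $[0,h]$. Also $0\preceq\nabla^2H\preceq3I$ and $\min H=H(z_*)=0$ for some $z_*$. Hence $\sqrt H$ is $2$-Lipschitz, and $|F(Mz)|^2\le2H(z)$. Convexity gives $H(\frac{z+z_*}2)\le\frac12H(z)$, so $\E_\Pi e^{H/2}\le2^{\bar d}$. By the entropy inequality, every law $\mu$ satisfies
\begin{equation}\label{eq:moment}
\E_\mu H\le2\D(\mu|\Pi)+2\bar d .
\end{equation}

A law $\mu$ is called {\em admissible} if $\D(\mu|\Pi)<\infty$ and $w$ has the same conditional law given $(y,v)$ as under $\Pi$. Such a law has finite second moments. For admissible $\mu$, write $\|G\|^2=\E_\mu|G|^2$. If $G$ also depends on $t\in[0,h]$ or on $\theta$, the square is averaged uniformly over these as well. The negligible errors are measured by
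\[
\delta^2:=n^4\zeta^2(\bar d+\E_\mu H).
\]

\subsection{The predictor}

For functions on $[0,h]$, let $\langle g,g'\rangle_h=\frac1h\int_0^hg\cdot g'$ and $\langle g,g'\rangle_\theta=\frac1N\sum_ig(t_i)\cdot g'(t_i)$, with norms $|\cdot|_h$ and $|\cdot|_\theta$. The average of $|g|_\theta^2$ over $\theta$ is $|g|_h^2$. Let ${\sf P}_j$ be the $\langle\cdot,\cdot\rangle_h$-orthogonal projection onto polynomials of degree at most $j$.

A polynomial $g$ of degree at most $n$ satisfies $|g|_\infty\le(n+1)|g|_h$ by the Legendre expansion, and $|\dot g|_\infty\le2n^2|g|_\infty/h$ by Markov's inequality. For two such polynomials,
\begin{equation}\label{eq:MZ}
|\langle g,g'\rangle_h-\langle g,g'\rangle_\theta|\le\frac1N\int_0^h\Big|\frac{d}{dt}(g\cdot g')\Big|\,dt\le\frac{8n^3}N|g|_h|g'|_h\le0.01\,|g|_h|g'|_h .
\end{equation}
Consequently, for every continuous $g$ and every $j\le n$,
\begin{equation}\label{eq:stable}
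|\LS g|_h\le1.1|g|_\theta,\qquad|\LS g|_\infty\le3n|g|_\infty,\qquad|{\sf P}_jg|_\infty\le(n+1)|g|_\infty .
\end{equation}
The definition of $X$ gives
\begin{equation}\label{eq:Xlip}
|X[g]-X[g']|_\infty\le4nh\,|g-g'|_h .
\end{equation}
Let $p^*(t)=F(M\Phi_t(z))$ be the exact force. Then $\Phi_t=Z_t[p^*]$, and $|p^*|_\infty^2\le2H(z)$ by conservation of $H$. Define
\[
e_j:=p^*-{\sf P}_jp^*,\qquad a_j:=\|e_j\|,\qquad 0\le j\le n .
\]
The sequence $a_j$ is nonincreasing, and $a_0^2\le2\E_\mu H$.

\begin{lemma}\label{lem:pred}
$\|p-p^*\|+\|r\|\le C(a_n+\delta)$. Moreover $H\le2H\circ\Xi_t$ and $\Xi_t(z_*)=z_*$.
\end{lemma}
\begin{proof}
Since $\LS$ fixes polynomials of degree at most $n$,
\[
p^{i+1}-p^*=\LS\big(F(X[p^i])-F(X[p^*])\big)+\LS e_n-e_n .
\]
By~\eqref{eq:stable} and~\eqref{eq:Xlip}, $|p^{i+1}-p^*|_h\le\frac12|p^i-p^*|_h+1.1|e_n|_\theta+|e_n|_h$. Hence
\[
|p-p^*|_h\le\zeta|p^*|_h+3|e_n|_\theta+2|e_n|_h .
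\]
Also $|r|_h\le2|p-p^*|_h$ by~\eqref{eq:Xlip}. Squaring and averaging gives the first claim. Pointwise, the display gives $|p-p^*|_h\le Cn\sqrt H$, so $|\Xi_t-\Phi_t|\le Cn^2h\sqrt H$. The other claims follow because $H\circ\Phi_t=H$, $\sqrt H$ is Lipschitz, and $\Phi_t(z_*)=z_*$.
\end{proof}

\subsection{A reverse Poincar\'e inequality}

Fix $\theta$. The functions $z\mapsto p^*(t)$ and $z\mapsto F(X_t[p^i])$, for $t\in[0,h]$ and $i\le n$, are called {\em basic}. A function is {\em regular} if it is an integral of basic functions against a signed measure that does not depend on $z$ and has total variation at most $4n$. By~\eqref{eq:stable}, each of $p(t)$, $r(t)$, $p^*(t)-p(t)$ and $e_j(t)$ is regular.

\begin{lemma}\label{lem:bern}
Every regular $G$ satisfies $[G]_1\le32n$ and, for every admissible $\mu$,
\[
\|\nabla G\|\le\Lambda\|G\|+C\delta .
\]
\end{lemma}

\begin{proof}
{\em Derivative bounds.} Put $\mathcal M(G)=\sum_{j=1}^k[G]_j(4R)^{-j}/j!$. In Fa\`a di Bruno's formula for $\nabla^j(e\cdot F\circ X)$, a partition with block sizes $j_1,\dots,j_i$ contributes the image of the tensor $\nabla^i(e\cdot F)$ under a tensor product of $i$ linear maps. These maps have operator norms at most $[X]_{j_1},\dots,[X]_{j_i}$. The contribution therefore has norm at most $R^{i-1}\prod_l[X]_{j_l}$, and
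\[
\mathcal M(F\circ X)\le\sum_{i\ge1}R^{i-1}\mathcal M(X)^i/i!\le2/R\qquad\text{whenever }\mathcal M(X)\le1/R .
\]
The free path
\[
\ell_z(t):=Me^{tA}z=y+tv+c\sum_{j=0}^n(q_j\cos jt+\xi_j\sin jt)
\]
has $\mathcal M\le1/(2R)$. If $\mathcal M(X_t[p^i])\le1/R$ for all $t$, then
\[
\mathcal M(X_t[p^{i+1}])\le\frac1{2R}+4nh\cdot3n\cdot\frac2R\le\frac1R .
\]
The same induction applies to the Picard iterates of the exact flow. These converge locally uniformly to a $C^k$ map, and the bounds pass to the limit. So every basic function has $\mathcal M\le2/R$. Since $k!\le k^{k-1}$, a regular $G$ satisfies $[G]_1\le32n$ and $[G]_k\le32n(4kR)^{k-1}$.

{\em Derivatives in $w$.} Given $(y,v)$, the potential of $w$ is $H$, and $I\preceq\nabla_w^2H\preceq2I$. Let $\mathcal A=\Delta_w-\nabla_wH\cdot\nabla_w$. For a scalar $C^2$ function $g$ with bounded first and second derivatives, integration by parts in $w$ gives
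\[
\|\nabla_wg\|^2\le\|g\|\,\|\mathcal Ag\|,\qquad\|\mathcal Ag\|^2=\|\nabla_w^2g\|^2+\E_\mu[\nabla_wg\cdot\nabla_w^2H\,\nabla_wg].
\]
Let $m_j=\|\nabla_w^jG\|$. Apply these to the entries of $\nabla_w^{j-1}G$ and sum, using Cauchy--Schwarz:
\[
m_j^2\le m_{j-1}(m_{j+1}+2m_j),\qquad1\le j<k .
\]
Put $\lambda=4kR\,2^{n/(k-1)}$. The ratio $m_j/m_{j-1}$ drops by at most $2$ when $j$ increases by one. If $m_1>(\lambda+2k)m_0$, then all ratios up to $j=k$ exceed $\lambda$, and $m_1\le\lambda^{1-k}m_k\le\lambda^{1-k}\sqrt d\,[G]_k\le32n\sqrt d\,\zeta$. In either case,
\begin{equation}\label{eq:m1}
m_1\le2\lambda m_0+32n\sqrt d\,\zeta .
\end{equation}

{\em Derivatives in $y$ and $v$.} A basic function depends on $z$ only through $\ell_z$. By~\eqref{eq:stable} and~\eqref{eq:Xlip}, it is $2$-Lipschitz in $\ell_z$ for the supremum norm. The form of $\ell_z$ gives $\nabla_yG=c^{-1}\nabla_{q_0}G$.

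Next, truncate the power series $t=\arcsin(\sin t)$ after degree $n$ in $\sin t$. The series is odd, and its coefficients are nonnegative with sum $\pi/2$. The result is a sine polynomial $\sum_{j\le n}b_j\sin jt$ bounded by $\pi/2$ on $\R$, so $\sum b_j^2\le5$ by Parseval's identity. On $[0,h]$ it is within $2h^n\le\zeta$ of $t$. Moving $v$ by a vector $e$ and each $\xi_j$ by $-b_je/c$ therefore moves $\ell_z$ by at most $\zeta|e|$. Hence
\[
\Big|\nabla_vG-c^{-1}\sum_jb_j\nabla_{\xi_j}G\Big|_\op\le8n\zeta .
\]
Altogether $\|\nabla G\|\le C\sqrt n\,m_1+8n\sqrt d\,\zeta$. The claim follows from~\eqref{eq:m1} and $k\le n$.
\end{proof}

The bound on $[G]_1$ shows that the Jacobians of $\Phi_t$, $\Xi_t$ and $\Theta_t$ are within $Cn^2h\le\frac14$ of $I$ in operator norm. These maps are therefore diffeomorphisms. Lemmas~\ref{lem:pred} and~\ref{lem:bern} together give
\begin{equation}\label{eq:gradr}
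\|\nabla r\|+\|\nabla(p-p^*)\|\le C\Lambda(a_n+\delta),\qquad\|\nabla e_j\|\le C\Lambda(a_j+\delta).
\end{equation}

\section{Entropy balance of one step}\label{app:step}

Fix an admissible $\mu$. For a $C^1$ map $\Psi$ with $|\nabla\Psi-I|_\op\le\frac12$, a change of variables gives
\[
\cE(\Psi):=\D(\Psi_\#\mu|\Pi)=\D(\mu|\Pi)+\E_\mu[H\circ\Psi-H-\log\det\nabla\Psi].
\]
Its derivative in the direction of a vector field $W$ is
\[
\cE'(\Psi)[W]=\E_\mu\big[\nabla H(\Psi)\cdot W-\tr((\nabla\Psi)^{-1}\nabla W)\big].
\]
If $|\nabla\Psi-I|_\op\le\frac14$ and $|\nabla W|_\op\le\frac14$, then
\begin{equation}\label{eq:taylor}
\cE(\Psi+W)\le\cE(\Psi)+\cE'(\Psi)[W]+2\E_\mu\big[|W|^2+|\nabla W|^2\big].
\end{equation}
This follows from $\nabla^2H\preceq3I$ and from $|\log\det(I+K)-\tr K|\le|K|^2$ for $|K|_\op\le\frac13$.

Let $\Delta(t,\theta)\ge0$ be $\cE(\Theta_t)$ minus the relative entropy of the $(y,v)$-marginal of $(\Theta_t)_\#\mu$. It is the entropy removed by redrawing $w$. Let $\Delta$ be its uniform average over $t$ and $\theta$.

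\begin{lemma}[Dissipation controls roughness]\label{lem:key}
For every admissible $\mu$, $\ a_n^2\le2\Lambda^4\Delta+C\delta^2$.
\end{lemma}

\begin{proof}
Let $E_y,E_v,E_0$ be the $\bar d\times d$ inclusions of the coordinates $y,v,q_0$. Fix $1\le j\le n$ and take $W=-\Lambda^{-3}E_0e_j(t)$. The maps $\Theta_t+W$ and $\Theta_t$ have the same $(y,v)$-components, so $\cE(\Theta_t+W)\ge\cE(\Theta_t)-\Delta(t,\theta)$. Combine this with~\eqref{eq:taylor} and~\eqref{eq:gradr}. With a bar denoting the average over $t$ and $\theta$,
\begin{equation}\label{eq:test}
\overline{\cE'(\Theta_t)[E_0e_j(t)]}\le\Lambda^3\Delta+C\Lambda^{-1}(a_j+\delta)^2 .
\end{equation}
The left side consists of an energy term and a trace term. Both are estimated using that $e_j(\cdot)$ and $\nabla e_j(\cdot)$ are orthogonal in $t$ to polynomials of degree at most $j$, for every $z$.

{\em Energy term.} The coordinate $q_0$ does not move, and $M\Theta_t=X_t[p]$. Hence $E_0^\top\nabla H(\Theta_t)=cF(X_t[p])+q_0$. The constant $q_0$ drops out by orthogonality. By~\eqref{eq:Xlip} and Lemma~\ref{lem:pred},
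\begin{equation}\label{eq:energy}
\overline{\E_\mu[\nabla H(\Theta_t)\cdot E_0e_j]}\ge c\,a_j^2-Cnh(a_n+\delta)a_j .
\end{equation}

{\em Trace term for the exact flow.} The Jacobian $\Gamma_t=\nabla\Phi_t$ solves $\dot\Gamma=S\nabla^2H\,\Gamma$. Uniqueness for linear equations gives $\Gamma_tS\Gamma_t^\top=S$. Since $M(E_0-cE_y)=0$ and $SE_0=0$, one has $S\nabla^2H\,(E_0-cE_y)=0$. So $\Gamma_t$ fixes $E_0-cE_y$. As $E_y=SE_v$, it follows that
\begin{equation}\label{eq:poisson}
\Gamma_t^{-1}E_y=S(\nabla v_t)^\top,\qquad\Gamma_t^{-1}E_0=E_0-cE_y+cS(\nabla v_t)^\top,
\end{equation}
where $v_t=v-\int_0^tp^*$ is the velocity along the exact flow. Now $v_t$ differs from $-\int_0^te_{j-1}$ by a polynomial in $t$ of degree at most $j$. By orthogonality and Cauchy--Schwarz,
\begin{equation}\label{eq:trace}
\Big|\overline{\E_\mu\tr(\nabla e_j\,\Gamma_t^{-1}E_0)}\Big|\le nh\,\|\nabla e_j\|\,\|\nabla e_{j-1}\|\le Cnh\Lambda^2(a_{j-1}+\delta)^2 .
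\end{equation}

{\em Trace term for the numerical map.} One has
\[
\Theta_t-\Phi_t=\int_0^te^{(t-t')A}B(p^*-p)(t')\,dt'-(h-t)Br(t).
\]
By~\eqref{eq:gradr}, $\|(\nabla\Theta)^{-1}-\Gamma^{-1}\|\le2\|\nabla\Theta-\Gamma\|\le Cnh\Lambda(a_n+\delta)$. Thus the last bound in~\eqref{eq:trace} remains valid with $\nabla\Theta_t$ in place of $\Gamma_t$.

Insert this and~\eqref{eq:energy} into~\eqref{eq:test}, and use $a_n\le a_j\le a_{j-1}$:
\[
c\,a_j^2\le\Lambda^3\Delta+C(\Lambda^{-1}+nh\Lambda^2)(a_{j-1}+\delta)^2 .
\]
By~\eqref{eq:par}, this gives $a_j^2\le\Lambda^4\Delta+\frac14a_{j-1}^2+\delta^2$. Iterate over $j$ and use $4^{-n}a_0^2\le2\delta^2$.
\end{proof}

Let $\omega(t)=\Pr(\tau\wedge\sigma>t)=(1-t/h)e^{-\gamma t}$. For every continuous $g$, direct integration shows
\begin{equation}\label{eq:clock}
\E\int_0^{\tau\wedge\sigma}g\,dt=\int_0^h\omega g\,dt=\E[(h-\tau)g(\tau);\,\tau<\sigma]=\gamma^{-1}\E[g(\sigma);\,\sigma\le\tau].
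\end{equation}
In particular $\chi=\gamma\int\omega\ge\gamma h/4$. Let $\mu^+$ be the law of the state after a step with $\tau<\sigma$, followed by redrawing $w$. Let $\mu^\dagger$ be the law of the state after a step with $\sigma\le\tau$.

\begin{proposition}\label{prop:step}
If $\mu$ is admissible, then so is $\mu^+$, and
\[
(1-\chi)\D(\mu^+|\Pi)+(1-\zeta)\,\chi\,\D(\mu^\dagger|\Pi)\le\D(\mu|\Pi)+\chi\zeta\bar d .
\]
\end{proposition}

\begin{proof}
The predicted state solves $\dot\Xi_t=S\nabla H(\Xi_t)+Br(t)$. The first term does not change $\cE$, because $S$ is skew. Hence
\[
g(t):=\frac d{dt}\cE(\Xi_t)=\cE'(\Xi_t)[Br(t)].
\]
By~\eqref{eq:taylor},
\[
\cE(\Theta_t)\le\cE(\Xi_t)-(h-t)g(t)+8n^2h^2\,\E_\mu\big[|r(t)|^2+|\nabla r(t)|^2\big].
\]
Since $\cE(\Xi_t)=\D(\mu|\Pi)+\int_0^tg$, the terms containing $g$ cancel in expectation by~\eqref{eq:clock}. Convexity of the relative entropy and $\frac12\le e^{-\gamma t}\le1$ now give
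\begin{align*}
(1-\chi)\D(\mu^+|\Pi)+\chi\D(\mu^\dagger|\Pi)
&\le\E[\cE(\Theta_\tau)-\Delta(\tau,\theta);\,\tau<\sigma]+\E[\cE(\Xi_\sigma);\,\sigma\le\tau]\\
&\le\D(\mu|\Pi)-\tfrac12\Delta+8n^2h^2(\|r\|^2+\|\nabla r\|^2).
\end{align*}
By Lemma~\ref{lem:pred}, \eqref{eq:gradr} and Lemma~\ref{lem:key}, the last term is at most
\[
Cn^2h^2\Lambda^2(\Lambda^4\Delta+\delta^2)\le\tfrac12\Delta+h\delta^2 .
\]
Finally, Lemma~\ref{lem:pred} and~\eqref{eq:moment} give $\E_\mu H\le2\E_{\mu^\dagger}H\le4\D(\mu^\dagger|\Pi)+4\bar d$. Since $h\le12\sqrt\kappa\,\chi$,
\[
h\delta^2\le60\sqrt\kappa\,n^4\zeta^2\chi\,\big(\bar d+\D(\mu^\dagger|\Pi)\big)\le\zeta\chi\,\big(\bar d+\D(\mu^\dagger|\Pi)\big)
\]
for $C_1$ large.
\end{proof}

\section{Contraction over one epoch}\label{app:epoch}

Write $\pi_1=e^{-U}$. The velocity is driven by $F(x)$ rather than by $\nabla U(y)$. The next lemma shows that the mean of $F(x)$ is still an approximate subgradient of $U$, with an error that does not grow with $|y'-y|$.

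\begin{lemma}\label{lem:sub}
For all $y,y'\in\R^d$ and every law $\rho$ with $\D(\rho|\nu_y)<\infty$,
\[
U(y')\ge U(y)+\E_\rho[F]\cdot(y'-y)-2\D(\rho|\nu_y).
\]
\end{lemma}
\begin{proof}
Take $x\sim\rho$, $x^\circ\sim\nu_y$ and $x'\sim\nu_{y'}$, with both $(x,x^\circ)$ and $(x^\circ,x')$ optimally coupled. Put $Q=x^\circ-y$, $Q'=x'-y'$ and $b=Q'-Q$. Up to a constant independent of $y$,
\[
U(y)=\E f(x^\circ)+\D(\mathrm{Law}(Q)|\mathcal G),
\]
and likewise for $y'$. By (F3), the entropy term for $y'$ exceeds that for $y$ by at least $\E[-F(x^\circ)\cdot b+\frac12|b|^2]$. Convexity and smoothness of $f$, both applied at $x$, give
\[
f(x')-f(x^\circ)\ge F(x)\cdot(x'-x^\circ)-\tfrac12|x-x^\circ|^2 .
\]
Since $x'-x^\circ=y'-y+b$,
\[
U(y')-U(y)-\E F(x)\cdot(y'-y)\ge\E\big[(F(x)-F(x^\circ))\cdot b+\tfrac12|b|^2-\tfrac12|x-x^\circ|^2\big]\ge-\E|x-x^\circ|^2 .
\]
The law $\nu_y$ is $1$-strongly log-concave, so $\E|x-x^\circ|^2\le2\D(\rho|\nu_y)$ by (F1).
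\end{proof}

\begin{proposition}\label{prop:epoch}
Let an epoch start from $y\sim\rho$ with $\D(\rho|\pi_1)<\infty$. Let $\bar\mu$ be the law of its final state, with $y$-marginal $\bar\rho$. Then
\[
\D(\bar\mu|\Pi)\le\frac{\D(\rho|\pi_1)+\zeta\bar d}{1-\zeta},\qquad\D(\bar\rho|\pi_1)\le\frac45\,\D(\bar\mu|\Pi).
\]
\end{proposition}

\begin{proof}
Let $\mu_0$ be the law of $z$ at the first step, and let $\mu_{i+1}=\mu_i^+$. Then $\D(\mu_0|\Pi)=\D(\rho|\pi_1)$. The clocks are independent of the state, so $\bar\mu=\sum_i\chi(1-\chi)^i\mu_i^\dagger$. Multiply Proposition~\ref{prop:step} for $\mu_i$ by $(1-\chi)^i$, sum over $i$, and use convexity. This proves the first claim. In particular $\bar\mu$ has finite second moments. Since $|z-z_*|\le2|\Xi_t(z)-z_*|$, also
\begin{equation}\label{eq:summable}
\sum_i(1-\chi)^i\,\E_{\mu_i}|z|^2<\infty .
\end{equation}

{\em An exact identity.} Let $u:\R^d\to\R^d$ be $C^1$ with bounded Jacobian. Put
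\[
\phi(z)=v\cdot u(y),\qquad\phi_1(z)=v\cdot\nabla u(y)v-F(x)\cdot u(y).
\]
Let $y_t$ be the $y$-component of $\Xi_t$, and let $g(t)=u(y_t)\cdot r(t)$. Then
\[
\frac d{dt}\phi(\Xi_t)=\phi_1(\Xi_t)+g(t),\qquad\phi(\Theta_t)=\phi(\Xi_t)-(h-t)g(t).
\]
Redrawing $w$ does not affect $\phi$. By~\eqref{eq:clock},
\[
(1-\chi)\E_{\mu_{i+1}}\phi+\chi\E_{\mu_i^\dagger}\phi-\E_{\mu_i}\phi=\gamma^{-1}\chi\,\E_{\mu_i^\dagger}\phi_1 .
\]
Sum with the weights $(1-\chi)^i$, using~\eqref{eq:summable} and $\E_{\mu_0}\phi=0$. The result is
\begin{equation}\label{eq:virial}
\gamma\,\E_{\bar\mu}[v\cdot u(y)]=\E_{\bar\mu}[v\cdot\nabla u(y)v-F(x)\cdot u(y)].
\end{equation}

{\em The transport field.} Let $\nabla\psi$ be the optimal map from $\bar\rho$ to $\pi_1$, and let $\psi_L(y)=\inf_{y'}\{\psi(y')+L|y-y'|\}$. For large $L$ this function is convex and Lipschitz, and it agrees with $\psi$ near any given interior point of the domain of $\psi$. Also $|\nabla\psi_L|\le|\nabla\psi|$ holds $\bar\rho$-a.e. Apply~\eqref{eq:virial} to $y$ minus the gradient of a mollification of $\psi_L$. Remove the mollification, and then let $L\to\infty$. The Hessians are nonnegative and converge almost everywhere to the Alexandrov Hessians, so Fatou's lemma applies to that term. Dominated convergence applies to the other terms. With $u(y)=y-\nabla\psi(y)$, this gives
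\begin{equation}\label{eq:virial2}
\gamma\,\E_{\bar\mu}[v\cdot u]\le\E_{\bar\mu}\big[|v|^2-v\cdot\nabla^2\psi\,v-F(x)\cdot u\big].
\end{equation}

Let $K_v(y)$ and $K_w(y)$ be the relative entropies of $v$ and of $w$ given $y$, under $\bar\mu$ with respect to $\Pi$. Put $\mathcal X=\D(\bar\rho|\pi_1)$ and $\mathcal K=\E_{\bar\rho}[K_v+K_w]$. Under $\Pi$, $v$ and $w$ are independent given $y$, so $\mathcal X+\mathcal K\le\D(\bar\mu|\Pi)$. The relative entropy of $v$ given $y$ with respect to $\N(0,(\nabla^2\psi)^{-1})$ is nonnegative, which reads
\[
\E[\,|v|^2-v\cdot\nabla^2\psi\,v\mid y]\le2K_v-\log\det\nabla^2\psi .
\]
Given $y$, $x$ is a function of $w$. Lemma~\ref{lem:sub} with $y'=\nabla\psi(y)$ therefore gives
\[
-\E[F(x)\mid y]\cdot u\le2K_w-U(y)+U(\nabla\psi(y)).
\]
By (F2), $\log\det\nabla^2\psi+U-U(\nabla\psi)=\log(\bar\rho/\pi_1)$. So the right side of~\eqref{eq:virial2} is at most $2\mathcal K-\mathcal X$.

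By (F1), $\E|u|^2\le4\kappa\mathcal X$ and $|\E[v|y]|^2\le2K_v$. Since $\gamma^2=1/(8\kappa)$, the left side of~\eqref{eq:virial2} is at least $-\sqrt{\mathcal K\mathcal X}$. Thus $\mathcal X\le2\mathcal K+\sqrt{\mathcal K\mathcal X}$. This implies $\mathcal X\le4\mathcal K$, and hence $\mathcal X\le\frac45(\mathcal X+\mathcal K)$.
\end{proof}

\section{The conditional draw and the proof of the main result}\label{app:finish}

\begin{lemma}\label{lem:cond}
For any $y$, the law $\nu_y$ can be sampled with at most $Cn^5h^{-2}$ gradient queries, to total variation error at most $Cn^2\sqrt\zeta\,(\sqrt d+|F(y)|)$.
\end{lemma}

\begin{proof}
Integration by parts gives $\E_{\nu_y}[(x-y)\cdot(F(x)+x-y)]=d$. Monotonicity of $F$ then implies
\begin{equation}\label{eq:near}
(\E_{\nu_y}|x-y|^2)^{1/2}\le|F(y)|+\sqrt d .
\end{equation}
Write $x=y+\tilde y/\sqrt2$. The law $\tilde\pi$ of $\tilde y$ has potential $\tilde f(\tilde y)=f(y+\tilde y/\sqrt2)+|\tilde y|^2/4$. It satisfies (A2), and $\frac12I\preceq\nabla^2\tilde f\preceq I$.

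Apply the construction of Sec.~\ref{sec:alg} to $\tilde f$ with the oscillators omitted. The state is $(\tilde y,v)$, $S=J$, and $X_t[p]=\tilde y+tv-\int_0^t(t-t')p(t')\,dt'$. Starting from $\tilde y=0$, repeat the update $\tilde y\leftarrow X_h[p]$ a total of $\lceil5nh^{-2}\rceil$ times, each time with fresh $v\sim\N(0,I)$ and fresh $\theta$. At the end add $\N(0,\zeta I)$ noise. Each update uses $nN$ queries.

{\em Error at equilibrium.} Take $\mu=\tilde\pi\otimes\N(0,I)$, for which $\delta\le Cn^2\zeta\sqrt d$. Lemma~\ref{lem:pred} is unchanged. Lemma~\ref{lem:bern} holds because~\eqref{eq:m1} now applies to all variables. The exact flow attains the minimum $\cE(\Phi_t)=0$, so $\cE'(\Phi_t)[E_ye_j(t)]=0$. Average over $t$ and use the first identity in~\eqref{eq:poisson}, exactly as in~\eqref{eq:trace}:
\[
a_j^2\le h\|\nabla e_j\|\,\|\nabla e_{j-1}\|\le\tfrac14a_{j-1}^2+\delta^2 .
\]
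So $a_n\le C\delta$. The update thus differs in $L^2(\mu)$ from the exact endpoint, whose law is $\tilde\pi$, by at most $h^2\|p-p^*\|\le Ch^2\delta$.

{\em Contraction.} Fix $v$ and $\theta$, and write $X_t=X_t[p^{n-1}]$ and $g(t)=h-t$. The Jacobian of the update is $I-h\langle g,\LS K\rangle_h$, where $K(t)=\nabla^2\tilde f(X_t)\nabla_{\tilde y}X_t$ and $|\nabla_{\tilde y}X_t-I|_\op\le Cnh^2$. Least squares gives $\langle g,\LS K\rangle_\theta=\langle g,K\rangle_\theta$. Apply~\eqref{eq:MZ} and~\eqref{eq:stable} to $e\cdot Ke'$ for unit vectors $e,e'$. It follows that the Jacobian is within $0.03h^2$, in operator norm, of
\[
I-h\langle g,\nabla^2\tilde f(X)\rangle_\theta .
\]
Since $\langle g,1\rangle_\theta\ge0.49h$ and $\nabla^2\tilde f\succeq\frac12I$, the update is $(1-h^2/5)$-Lipschitz.

Each update therefore replaces the distance $W$ to $\tilde\pi$ in $W_2$ by at most $(1-h^2/5)W+Ch^2\delta$. By~\eqref{eq:near}, the distance after the last update is at most $Cn^2\zeta(\sqrt d+|F(y)|)$. Adding $\N(0,\zeta I)$ to two laws at distance $W$ leaves them within $W/\sqrt\zeta$ in total variation. It changes $\tilde\pi$ by at most $\sqrt\zeta\,\E_{\tilde\pi}|\nabla\tilde f|\le\sqrt{\zeta d}$.
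\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Consider first the algorithm with exact draws and without abortion. One has $\nabla U(y)=y-\E_{\nu_y}x$. By~\eqref{eq:near} and the LSI for $\pi_1$,
\[
\D(\N(x_0,I)|\pi_1)\le C\kappa(d+|F(x_0)|^2)\le CP .
\]
By Proposition~\ref{prop:epoch}, an epoch replaces the entropy $\mathcal X$ of $y$ by at most $0.9\mathcal X+\zeta\bar d$. After $n$ epochs it is at most $0.9^nCP+10\zeta\bar d\le\eps^2/8$. The last draw maps $\pi_1$ to $\pi$. By Pinsker's inequality, the output is within $\eps/4$ of $\pi$.

Now replace the exact draws by Lemma~\ref{lem:cond}, and couple the two runs until they first disagree. The probability of disagreement is at most the sum of the errors of the draws, in expectation under the exact run. One has $|F(y)|\le|F(x)|+|x-y|\le3\sqrt{H(z)}$. In each epoch, Lemma~\ref{lem:pred}, \eqref{eq:moment} and Proposition~\ref{prop:epoch} give
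\[
\sum_i\chi(1-\chi)^i\,\E_{\mu_i}H\le2\E_{\bar\mu}H\le CnP .
\]
The last draw is covered by the same bound on $\E_{\bar\mu}H$. Since $k\ge33$, $\chi^{-1}\le12\sqrt\kappa\,(C_0n^2R)^42^{n/8}$. The probability of disagreement is therefore at most
\[
Cn\cdot\chi^{-1}\cdot n^2\sqrt\zeta\,\sqrt{nP}\le CC_0^4\,n^{12}P^5\,2^{-3n/8}\le\eps/4
\]
for $C_1$ large.

Steps end their epoch independently, each with probability $\chi$. By Chernoff's bound, abortion has probability at most $e^{-n}\le\eps/4$. The total error is below $\eps$. The number of queries is at most
\[
Cn\chi^{-1}\cdot n^5h^{-2}\le C\sqrt\kappa\,n^6\Lambda^{12},
\]
which has the stated form.

(ii) Take $k=\lceil33\log_2P\rceil$. Since $j!\le k^{j-1}$ for $j\le k$, (A2) holds with $Rk^s$ in place of $R$. Moreover $(Pk^s)^{1/k}\le2^{1+s}$. Now apply (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:score}}\label{app:score}

Rescale so that $\eta=1$, and write $\pi_1=e^{-U}$. The posterior $\nu_y(dx)\propto e^{-|x-y|^2/2}\pi(dx)$ is $1$-strongly log-concave, and $\nabla U(y)=y-\E_{\nu_y}x$. Hence $\nabla^2U=I-\mathrm{Cov}_{\nu_y}(x)$ lies between $0$ and $I$. The LSI constant is given by (F1). It remains to show that $[\nabla U]_j\le j!$ for $j\ge2$.

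Fix $y$ and take expectations under $\nu_y$. The Appell tensors of $\nu_y$ are
\[
\mathcal H_j(x):=\nabla_b^j\,\frac{e^{b\cdot x}}{\E e^{b\cdot x}}\bigg|_{b=0}.
\]
They have mean zero for $j\ge1$. For a symmetric $j$-tensor $T$ with slices $T_1,\dots,T_d$, one has $\partial_{x_i}\langle T,\mathcal H_j\rangle=j\langle T_i,\mathcal H_{j-1}\rangle$. The Poincar\'e inequality and induction give
\[
\E\langle T,\mathcal H_j\rangle^2\le j^2\sum_i\E\langle T_i,\mathcal H_{j-1}\rangle^2\le(j!)^2|T|^2 .
\]
The density of $\nu_{y+b}$ with respect to $\nu_y$ is $e^{b\cdot x}/\E e^{b\cdot x}$. So for $j\ge2$ and $|e|=1$,
\[
|\langle T,\nabla^j(e\cdot\nabla U)(y)\rangle|=|\mathrm{Cov}(e\cdot x,\langle T,\mathcal H_j\rangle)|\le j!\,|T| ,
\]
because $\mathrm{Var}(e\cdot x)\le1$. Thus $U$ is $(1,1)$-Gevrey, and Theorem~\ref{thm:main}(ii) applies. \qed

\end{document}
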